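\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pflow}{\mathsf{P}_{\mathrm{flow}}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Packing Clusterings of Signed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering of a signed graph errs on at least one edge of every flow, that is, of every circuit with exactly one negative edge.
The number of clusterings with pairwise disjoint errors is therefore at most the length of a shortest flow.
This paper asks which signed graphs attain this bound for all nonnegative integer edge lengths.
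We give a complete answer in terms of forbidden strong minors.
They are the odd flow-stars, the odd flow-circuits on at least five vertices, and one further graph on four vertices.
The proof rests on a decomposition theorem, which also yields a polynomial recognition algorithm.
In contrast, if the negative edges are treated as terminal pairs that must always be separated, then recognition is coNP-hard.
So is deciding whether maximum multiflow equals minimum multicut for all capacities.
\end{abstract}

\section{Introduction}

When the linear programming (LP) relaxation of a covering problem is tight, every fractional solution dominates an average of integer solutions.
It is natural to ask how many are needed: Does a solution with denominator $k$ dominate the average of just $k$ integer solutions?
If so, tightness becomes a purely combinatorial min-max theorem.
We answer this question for the cycle relaxation of correlation clustering.

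In correlation clustering \citep{Bansal2004}, one partitions the vertices of a signed graph and pays for the \emph{errors}, which are the positive edges that are cut and the negative edges that are not.
The cycle relaxation demands one unit of error on every \emph{flow}, a circuit with exactly one negative edge.
\citet{Lange2020} calls a signed graph \emph{flow-partitionable} if this relaxation is integral.
He identifies two infinite families of obstructions, the odd flow-stars and the odd flow-circuits, and shows that they suffice when the positive subgraph is a tree or a circuit.

We study the corresponding integer packing problem.
In its simplest form it reads as follows: If every flow has at least $k$ edges, are there $k$ clusterings no two of which err on the same edge?
We call a signed graph \emph{packable} if the weighted version of this statement always holds, see Section~\ref{sec:packable}.
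Lange's two families are obstructions to packability, and so is a flow-partitionable graph on four vertices, the \emph{flow-diamond}, see Section~\ref{sec:minors}.
Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, is that this list is complete for arbitrary signed graphs.
To prove it we show that a signed graph without odd flow-stars and flow-diamonds decomposes, along sets of at most two vertices, into pieces of two kinds.
On the first kind correlation clustering is a minimum cost circulation problem, and in the second kind the positive subgraph is a circuit.
It follows that packability can be recognized in polynomial time.
We also show that the analogous property of terminal paths is coNP-hard to recognize, which gives a complexity-theoretic reason to prefer signed graphs to terminal pairs.
All proofs are given in the Appendix.

\section{Related Work}

For one terminal pair, the length of a shortest path equals the maximum number of disjoint cuts \citep{Robacker1956}.
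For two pairs, \citet{Seymour1978} proved that an optimal packing can be chosen half-integral.
If only clusterings with two clusters are allowed, then the minimal error sets form a binary clutter.
In that case the theorem of \citet{Seymour1977} on Mengerian binary clutters settles the integer packing question, and the theorem of \citet{Guenin2001} settles the fractional one.
The clutter of flows is not binary in general, so these theorems do not cover our problem.

With arbitrarily many clusters, the closest results concern series-parallel graphs and the two cases treated by \citet{Lange2020}.
On series-parallel graphs the cycle relaxation is tight \citep{Chopra1994}, and \citet{Cornaz2011} showed that flows can be packed integrally.
The terms flow and strong minor go back to the latter work.
Packings of flows are also studied by \citet{Gottstein2024}, whereas we pack the members of the blocker.
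\citet{Barbato2022} proved that, on a series-parallel graph, the system that requires $x(M) \geq 0$ for all multicuts $M$ is box-totally dual integral.
In particular, integer vectors in the cone of its multicuts are sums of multicuts.
Our theorem applies to every signature of a series-parallel graph, prescribes the number of multicuts, and determines exactly how far packability extends.
Facets of the multicut dominant for terminal pairs are described by \citet{Chimani2021}.
We are not aware of earlier work that asks which signed graphs are packable.

Several of our tools have known models.
The orientations of Section~\ref{sec:orientable} are in the spirit of the confluent networks of \citet{Duffin1965} and the orientation theorem of \citet{Gerards1994}.
For positive circuits we slice a polytope by its coordinate sum, a technique due to \citet{Bartholdi1980} that \citet{Gijswijt2005} applied to integer decomposition.
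\citet{Ding2008} proved that idealness of general clutters is coNP-complete to decide, by means of edge covers and odd circuits whose removal leaves no isolated vertex.
Our hardness proof uses their criterion and realizes hard instances by terminal paths.

\section{Packings of Clusterings and Packable Signed Graphs}
\label{sec:packable}

A signed graph $G = (V,E^+,E^-)$ has edge set $E = E^+ \cup E^-$ and positive subgraph $G^+ = (V,E^+)$.
We allow parallel edges but no loops.
A path or circuit is \emph{positive} if all its edges are, and a path is \emph{negative} if it has exactly one negative edge.
A vertex set is \emph{positively connected} if it induces a connected subgraph of $G^+$.
The edge sets of the flows form the \emph{flow clutter} $\F$.
Note that a closed walk with exactly one negative step contains a flow.

A \emph{clustering} is a partition of $V$, and a \emph{cover} is an edge set that meets every flow.
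The errors of any clustering form a cover.
Conversely, a cover $B$ contains the errors of the clustering into the components of $G^+ - B$.
We may thus pass freely between clusterings and covers.

\begin{defn}[Packing]
Let $w \in \Z^E_{\geq 0}$ and let $k$ be a positive integer.
The pair $(w,k)$ is \emph{feasible} if $w(C) \geq k$ for all $C \in \F$.
A \emph{packing} for $(w,k)$ is a list of $k$ clusterings, repetitions allowed, such that each edge $e$ is an error of at most $w_e$ of them.
\end{defn}

Only feasible pairs can have a packing.

\begin{defn}[Packable Signed Graph]
A signed graph is \emph{packable} if every feasible pair has a packing.
\end{defn}

In the language of clutters, this says that the blocker of $\F$, the clutter of minimal covers, is \emph{Mengerian}.
Feasibility means that $w/k$ lies in the polyhedron
\begin{align*}
\pflow(G) = \{ x \in \R^E_{\geq 0} \mid x(C) \geq 1 \text{ for all } C \in \F \},
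\end{align*}
and a packing shows that $w/k$ dominates the average of $k$ covers.
Hence, if $G$ is packable, then $\pflow(G)$ is integral, that is, $G$ is flow-partitionable.

\section{Strong Minors and Prime Signed Graphs}
\label{sec:minors}

In this section we describe the obstructions and reduce the problem to highly connected graphs.

\subsection{Obstructions}

A \emph{strong minor} arises by deleting edges or vertices and contracting positive edges, where loops are discarded.
Its vertices correspond to disjoint positively connected \emph{branch sets}.

\begin{lem} \label{lem:minors}
Fix $k$. If every feasible pair $(w,k)$ of $G$ has a packing, then the same holds for every strong minor of $G$.
\end{lem}

For $n \geq 3$, the \emph{flow-star} $S_n$ consists of a circuit of $n$ negative edges and a center that is joined to each vertex of the circuit by a positive edge.
The \emph{flow-circuit} $R_n$ has vertex set $\Z_n$, one positive edge for each pair $\{i,i+1\}$ and one negative edge for each pair $\{i,i+2\}$.
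Both are called odd if $n$ is odd.
The \emph{flow-diamond} $D$ is obtained from $R_4$ by adding a positive edge $\{0,2\}$.
See Figure~\ref{fig:minors}.

\begin{figure}[h]
\centering
\tikzset{v/.style={circle,draw,fill=white,inner sep=1.5pt}}
\begin{tikzpicture}[scale=0.8,thick]
\foreach \a in {90,210,330} {\draw (0,0)--(\a:1); \draw[dashed] (\a:1)--(\a+120:1);}
\foreach \a in {90,210,330} {\node[v] at (\a:1) {};}
\node[v] at (0,0) {}; \node at (0,-1.5) {$S_3$};
\end{tikzpicture}\hfill
\begin{tikzpicture}[scale=0.8,thick]
\foreach \a in {18,90,162,234,306} {\draw (\a:1)--(\a+72:1); \draw[dashed] (\a:1)--(\a+144:1);}
\foreach \a in {18,90,162,234,306} {\node[v] at (\a:1) {};}
\node at (0,-1.5) {$R_5$};
\end{tikzpicture}\hfill
\begin{tikzpicture}[scale=0.8,thick]
\draw (0:1)--(90:1)--(180:1)--(270:1)--cycle;
\draw[dashed] (90:1)--(270:1); \draw[dashed] (0:1) to[bend left=20] (180:1);
\draw (0:1) to[bend right=20] (180:1);
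\foreach \a in {0,90,180,270} {\node[v] at (\a:1) {};}
\node at (0,-1.5) {$D$};
\end{tikzpicture}\hfill
\begin{tikzpicture}[scale=0.8,thick]
\foreach \a in {90,210,330} {\draw (\a:1)--(\a+120:1); \draw[dashed] (\a:1) to[bend right] (\a+120:1);}
\foreach \a in {90,210,330} {\node[v] at (\a:1) {};}
\node at (0,-1.5) {$R_3$};
\end{tikzpicture}\hfill
\begin{tikzpicture}[scale=0.8,thick]
\draw (0:1)--(90:1)--(180:1)--(270:1)--cycle;
\draw[dashed] (90:1)--(270:1); \draw[dashed] (0:1)--(180:1);
\foreach \a in {0,90,180,270} {\node[v] at (\a:1) {};}
\node at (0,-1.5) {$R_4$};
\end{tikzpicture}
\caption{Three obstructions to packability, followed by the two smallest flow-circuits, which are packable. Negative edges are dashed.}
\label{fig:minors}
\end{figure}

\begin{lem} \label{lem:obstructions}
The odd flow-stars, the odd flow-circuits $R_n$ with $n \geq 5$ and the flow-diamond each have a feasible pair $(w,2)$ without a packing.
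\end{lem}

The flow-diamond has only two negative edges, so it is flow-partitionable by the two-commodity theorem of \citet{Hu1963}.
Packability is therefore strictly stronger than flow-partitionability.

\subsection{Separations}

A \emph{separation} writes $G$ as the union of edge-disjoint subgraphs $G_1, G_2$ that share at most two vertices and each have a vertex that is not shared.
Its \emph{parts} $G_1^*, G_2^*$ are defined as follows.
If at most one vertex is shared, then $G_i^* = G_i$.
If two vertices $u,v$ are shared, then $G_i^*$ is $G_i$ with a new positive edge $uv$ if $G_{3-i}$ has a positive $u$--$v$ path, and a new negative edge $uv$ if $G_{3-i}$ has a negative $u$--$v$ path.

\begin{lem} \label{lem:separation}
The parts of a separation are strong minors of $G$. If both are packable, then so is $G$.
\end{lem}

A negative edge between different components of $G^+$ lies in no flow, so deleting it does not affect packability.
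The same holds for one of two parallel edges of equal sign, since both are errors of the same clusterings.
We call $G$ \emph{prime} if $G^+$ is connected, $G$ has no separation, and no two parallel edges have equal sign.
Applying these deletions and separations as long as possible yields $O(|V|)$ prime strong minors of $G$, its \emph{pieces}.
For any such decomposition, $G$ is packable if and only if all pieces are.

\section{Packability of Signed Graphs}
\label{sec:main}

In this section we construct packings for two basic classes and then show that no other prime graphs need to be considered.

\subsection{Flow-Orientable Graphs}
\label{sec:orientable}

Given an orientation of the negative edges, a circuit is \emph{forward} if it can be traversed so that all its negative edges are passed from tail to head.

\begin{defn}[Flow-Orientable Signed Graph]
An orientation of $E^-$ is \emph{coherent} if no forward circuit has two or more negative edges.
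A signed graph is \emph{flow-orientable} if it has a coherent orientation.
\end{defn}

For example, $G$ is flow-orientable if $G^+$ is a path or if all negative edges share a vertex.
A circulation that respects a coherent orientation decomposes into flows and positive circuits, so the dual of the cycle relaxation is a minimum cost circulation problem.
Packings are obtained by rounding vertex potentials.

\begin{lem} \label{lem:potential}
Every flow-orientable signed graph is packable.
\end{lem}

\begin{thm} \label{thm:orientable}
A signed graph is flow-orientable if and only if it has no odd flow-star, no $R_3$ and no $R_4$ as a strong minor.
\end{thm}

\subsection{Positive Circuits}

If $G^+$ is a circuit whose length is a proper multiple of $k$, then we can round a potential that winds around the circuit.
In general we split $w$ into two length functions with such a divisibility property, and only an odd flow-circuit can prevent this.

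\begin{thm} \label{thm:circuit}
Let $G^+$ be a circuit. If $G$ has no odd flow-circuit $R_n$ with $n \geq 5$ as a strong minor, then $G$ is packable.
\end{thm}

\subsection{General Graphs}

The following decomposition theorem reduces the general case to the previous two.

\begin{thm} \label{thm:structure}
Let $G$ be prime and without an odd flow-star or flow-diamond strong minor.
Then $G$ is flow-orientable or $G^+$ is a circuit.
\end{thm}

\begin{thm} \label{thm:main}
For any signed graph $G$ the following are equivalent:
\begin{enumerate}[(i)]
\item $G$ is packable.
\item Every feasible pair $(w,2)$ has a packing.
\item $G$ has no odd flow-star, no odd flow-circuit $R_n$ with $n \geq 5$ and no flow-diamond as a strong minor.
\end{enumerate}
\end{thm}

Thus, if the min-max relation fails at all, it already fails for two clusterings.
The lengths used for Lemma~\ref{lem:obstructions} are $0$ and $1$.
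Hence, blockers of flow clutters satisfy the conjecture of \citet{Conforti1993} that a clutter is Mengerian if all its minors satisfy the unweighted min-max relation.

The two infinite families in (iii) are not flow-partitionable \citep{Lange2020}.
So a signed graph without a flow-diamond strong minor is flow-partitionable if and only if it is packable, if and only if it excludes these two families.
This contains Lange's characterizations for positive trees and positive circuits, and it does not use Lehman's theorem.
The decomposition also has algorithmic consequences.

\begin{cor} \label{cor:recognition}
Packable signed graphs can be recognized in polynomial time.
\end{cor}

\begin{cor} \label{cor:optimization}
Weighted correlation clustering can be solved in polynomial time on signed graphs without an odd flow-star or flow-diamond strong minor, whether or not they are flow-partitionable.
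\end{cor}

\subsection{Discussion}

If negative edges may never be errors, they become terminal pairs.
The relevant clutter is then $\F / E^-$, which consists of the inclusion-minimal positive paths that join the ends of a negative edge.
It is \emph{ideal}, meaning that its covering polyhedron is integral, if and only if maximum fractional multiflow equals minimum multicut for all capacities.
\citet[Section 5.4]{Lange2020} argues that $\F$ is the better object of study, partly because it has fewer obstructions.
Corollary~\ref{cor:recognition} and the next theorem show that the difference extends to computational complexity.

\begin{thm} \label{thm:hardness}
Given a signed graph $G$, it is coNP-hard to decide whether the blocker of $\F / E^-$ is Mengerian.
It is also coNP-hard to decide whether $\F / E^-$ is ideal.
\end{thm}

\section{Conclusion and Future Work}

We determined the signed graphs in which the length of a shortest flow always equals the maximum size of a packing of clusterings.
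They are described by two infinite families and one sporadic forbidden strong minor, are built from flow-orientable graphs and positive circuits, and can be recognized efficiently.
Our results do not decide which graphs with a flow-diamond strong minor are flow-partitionable.
For those that are, the theorem of \citet{Seymour1978} suggests that packability fails only mildly.
We close with the corresponding question: If $G$ is flow-partitionable and $(w,k)$ is feasible, does $(2w,2k)$ always have a packing?

\appendix

\section{Proofs}

Throughout, disjoint paths are vertex-disjoint, and a path may consist of a single vertex.

\subsection{Section \ref{sec:minors}}

\paragraph{Lemma \ref{lem:minors}}

\begin{proof}
Let $(w,k)$ be feasible for a strong minor.
Extend $w$ to $G$ by $0$ on contracted edges and by $k$ on deleted edges, including discarded loops.
A flow of $G$ either has a deleted edge or maps to a closed walk with one negative step, so the extended pair is feasible.
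No clustering in a packing for it cuts a contracted edge.
These clusterings therefore induce a packing in the minor.
\end{proof}

\paragraph{Lemma \ref{lem:obstructions}}

\begin{proof}
For $S_n$ and $R_n$ let $w$ be $1$ on $E^+$ and $0$ on $E^-$.
There are no parallel edges, so $(w,2)$ is feasible.
The $n$ positive edges are cyclically ordered such that any two consecutive ones form a flow with a negative edge.
Two disjoint covers inside $E^+$ would have to alternate along this order, which is impossible for odd $n$.

For $D$ let $w$ be $0$ on the negative edge $\{1,3\}$ and $1$ elsewhere.
Then $(w,2)$ is feasible.
Both clusterings of a packing separate $1$ from $3$.
Because of the two edges $\{0,2\}$, one of them joins $0$ and $2$ and the other separates them.
The first errs on both edges of the path $0,1,2$ or on both edges of the path $0,3,2$.
The second errs on an edge of each of these paths, a contradiction.
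\end{proof}

\paragraph{Lemma \ref{lem:separation}}

\begin{proof}
If at most one vertex is shared, then each flow lies in $G_1$ or $G_2$, and both statements are clear.
So let $u,v$ be shared.
A single new edge is obtained by contracting positive edges of the path that defines it.
Suppose $G_{3-i}$ has both a positive and a negative $u$--$v$ path, and let $P_u, P_v$ be the two positive portions of the negative path.
The positive path has a subpath from $P_u$ to $P_v$ with no inner vertex on either.
Contracting $P_u$, $P_v$ and all but one edge of this subpath yields both new edges.

Now let both parts be packable and let $(w,k)$ be feasible for $G$.
Let $t$ be the minimum of $k$ and the lengths of all positive $u$--$v$ paths in $G$.
Every negative $u$--$v$ path has length at least $k-t$, since together with a positive one it contains a flow.
Hence, giving length $t$ to the new positive edges and length $k-t$ to the new negative edges yields feasible pairs for both parts.
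Take a packing for each part and list first the clusterings that separate $u$ from $v$.
Let $B_j$ consist of the errors in $G_1$ and in $G_2$ of the two $j$-th clusterings.
Each edge $e$ lies in at most $w_e$ of the sets $B_j$, and each $B_j$ meets all flows inside $G_1$ or $G_2$.

Any other flow consists of a positive $u$--$v$ path in, say, $G_1$ and a negative one in $G_2$.
Then $G_1^*$ has a new negative edge, so at least $t$ of its clusterings separate $u$ from $v$.
Likewise $G_2^*$ has a new positive edge, so at most $t$ of its clusterings do.
Thus $B_j$ meets the positive path if $j \leq t$ and the negative path if $j > t$.
Hence all $B_j$ are covers.
\end{proof}

\subsection{Section \ref{sec:main}}

\paragraph{Lemma \ref{lem:potential}}

\begin{proof}
Fix a coherent orientation and a feasible pair $(w,k)$.
Replace each positive edge $e$ by two opposite arcs of length $w_e$, and give each oriented negative edge $f$ the length $w_f - k$.
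A directed circuit that uses a negative edge is a flow, so all directed circuits have nonnegative length.
Hence there is a potential $\pi \colon V \to \Z$ with $|\pi(u) - \pi(v)| \leq w_e$ for positive edges $e = uv$ and $\pi(s) - \pi(t) \geq k - w_f$ for negative edges $f = (s,t)$.
For $j = 0, \dotsc, k-1$, cluster the vertices by the value of $\lfloor (\pi(v)+j)/k \rfloor$.
Two vertices $u,v$ are separated exactly $\min\{k, |\pi(u)-\pi(v)|\}$ times, so this is a packing.
\end{proof}

\paragraph{Theorem \ref{thm:orientable}}

\begin{proof}
Forward circuits lift from strong minors, so flow-orientability is closed under taking strong minors.
In $R_3$ and in an odd flow-star, every orientation has two arcs $(u,v)$ and $(v,u')$, and a positive path that avoids $v$ completes them to a forward circuit.
In $R_4$ the head of each negative edge is positively adjacent to the tail of the other.
This proves necessity.

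Now let $G$ have none of these minors.
We may assume that $G^+$ is connected, because the edges between its components can be oriented along a linear order of the components.
It then suffices to avoid forward circuits with exactly two negative edges.
Indeed, if a forward circuit has $r \geq 3$ negative edges, then two of its $r$ positive portions are joined by a positive path with no inner vertex on the circuit.
This path splits it into two forward circuits, one of which has between $2$ and $r-1$ negative edges.

Call two oriented negative edges $(s,t)$ and $(s',t')$ \emph{aligned} if there are disjoint positive paths from $s$ to $s'$ and from $t$ to $t'$.
They are the negative edges of a forward circuit if and only if one is aligned with the reverse of the other.
Alignments lift from strong minors.

\emph{Step 1: An arc $(s,t)$ is not aligned with both $(s',t')$ and $(t',s')$.}
Otherwise pass to a minimal strong minor in which it is.
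Let $P, Q$ be disjoint positive paths from $s,t$ to $s',t'$, and let $P',Q'$ be disjoint positive paths from $s,t$ to $t',s'$, respectively.
The four ends are necessarily distinct.
No edge lies in both $P \cup Q$ and $P' \cup Q'$, as it could be contracted.
Every vertex of $P' \cup Q'$ lies on $P \cup Q$, as otherwise an incident edge of $P' \cup Q'$ could be contracted.
No edge of $P' \cup Q'$ has both ends on $P$, as we could reroute $P$ along it and delete a bypassed edge.
The same holds for $Q$.

Draw $P$ and $Q$ as the top and bottom of a rectangle, with $s,t$ on the left, and draw the edges of $P' \cup Q'$ as straight segments.
Since $P'$ and $Q'$ join opposite corners, two of these segments cross.
Cut each of $P$ and $Q$ between the ends of these two segments.
The four resulting paths are the branch sets of an $R_4$, a contradiction.

\emph{Step 2: The theorem holds if $G^+$ is a block}, that is, a connected graph on at least two vertices without a cut vertex.
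By Menger's theorem and Step 1, each arc is aligned with exactly one orientation of every other negative edge.
Orient one negative edge $f_0$ arbitrarily, and align all others with it.
Suppose two of them, $f_1$ and $f_2$, are not aligned.
Take a minimal strong minor that retains $f_0,f_1,f_2$ and whose positive subgraph $H$ is a block.
In this minor $f_1$ and $f_2$ are still aligned with $f_0$, by Menger's theorem and Step 1, and they are not aligned with each other.
This is impossible on two vertices, so $H$ has at least three.

For each edge $e$ of $H$, deleting or contracting $e$ leaves a block \citep{Tutte1966}.
By minimality, deleting $e$ does not, and contracting $e$ turns some $f_i$ into a loop.
Thus $H$ is simple and each of its edges is parallel to one of $f_0,f_1,f_2$.
The minor is therefore $R_3$, a contradiction.
So any two arcs are aligned, and the orientation is coherent by Step 1.

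\emph{Step 3: Gluing the blocks.}
For a block $B$ of $G^+$, let $G_B$ arise from $G$ by contracting all positive edges outside $B$.
Orient $G_B$ coherently by Step 2.
No vertex $v$ is both a head and a tail in $G_B$, because $B - v$ is connected.
So there are labels $\sigma_B(v) \in \{\pm 1\}$ such that all arcs of $G_B$ lead from label $-1$ to label $+1$.
Negating $\sigma_B$ reverses the orientation and preserves coherence.

The blocks that contain a vertex $v$ correspond to the components of $G^+ - v$.
Call two of them adjacent if a negative edge joins their components.
An odd circuit in this graph gives an odd flow-star with center $v$.
Hence the graph has a proper coloring $\chi_v$ with colors $\pm 1$.
The incidence graph of vertices and blocks is a tree.
Working outwards from a root and negating $\sigma_B$ or $\chi_v$ where necessary, we obtain $\sigma_B(v) = \chi_v(B)$ for all $v \in B$.

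Consider a negative edge $st$.
Let $B_1, \dotsc, B_m$ be the blocks traversed by a positive $s$--$t$ path, which enters $B_i$ at $v_{i-1}$ and leaves it at $v_i$.
The edge survives precisely in the graphs $G_{B_i}$, where it joins $v_{i-1}$ and $v_i$.
It makes $B_i$ and $B_{i+1}$ adjacent at $v_i$, so
\begin{align*}
\sigma_{B_i}(v_{i-1}) = -\sigma_{B_i}(v_i) = \sigma_{B_{i+1}}(v_i).
\end{align*}
Thus all $G_{B_i}$ orient the edge in the same way, which defines an orientation of $G$.

Suppose a forward circuit has two negative edges and positive portions $P,Q$.
Extend $P \cup Q$ to a spanning tree $T$ of $G^+$.
Let $e$ be an edge of $T$ that separates $P$ from $Q$, and let $B$ be its block.
Every branch set of $G_B$ is connected in $T - e$, so $P$ and $Q$ have disjoint images in $G_B$.
This gives a forward circuit with two negative edges in $G_B$, a contradiction.
\end{proof}

\paragraph{Theorem \ref{thm:circuit}}

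\begin{proof}
Write $Z = G^+$, let $(w,k)$ be feasible and put $L = w(Z)$.
The two paths of $Z$ between the ends of a negative edge $f$ are its \emph{spans}.
Let $d_f$ be the smaller of their lengths, so that $d_f \geq k - w_f$.
It suffices to find $k$ clusterings that cut each positive edge $e$ at most $w_e$ times and each negative edge $f$ at least $\min\{k,d_f\}$ times.
We prove this for all $k$ and all $w \in \Z^{E^+}_{\geq 0}$.
Since $d_f \leq \lfloor L/2 \rfloor$ and we can pad with copies of the clustering $\{V\}$, we may assume $1 \leq k \leq L/2$.
Write $L = mk + r$ with $m \geq 2$ and $0 \leq r < k$.

We use the following \emph{cyclic rounding}.
Let $u \in \Z^{E^+}_{\geq 0}$ satisfy $u(Z) = qh$ for integers $q \geq 2$ and $h \geq 1$.
Let $\pi(v)$ be the clockwise $u$-distance of $v$ from a fixed vertex.
For $j = 0, \dotsc, h-1$, cluster the vertices by $\lfloor (\pi(v)+j)/h \rfloor \bmod q$.
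Two vertices joined by the paths $A,A'$ of $Z$ are then separated exactly $\min\{h,u(A),u(A')\}$ times.
This settles the case $r = 0$, so let $r > 0$.

Let $\mathsf Q$ be the polytope of all $x \in \R^{E^+}_{\geq 0}$ with $m \leq x(Z) \leq m+1$ such that, for each span $A$,
\begin{align*}
x(A) \leq 1 \text{ if } w(A) < k, \qquad x(A) \geq 1 \text{ if } w(A) \geq k.
\end{align*}
It contains $w/k$.
We claim that every vertex $x$ of $\mathsf Q$ has $x(Z) \in \{m,m+1\}$.

Suppose not.
Contract the edges with $x_e = 0$ and let $n$ positive edges remain.
Since $x$ is a vertex, there are $n$ spans with $x(A) = 1$ whose restrictions to these edges are linearly independent.
They are distinct paths of the contracted circuit, because $x(Z) > 2$, and none contains another, because $x$ is now positive.
So each edge is the clockwise first edge of exactly one of them.
Their numbers of edges cannot decrease from one starting edge to the next, so they all equal some $p$.
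Thus every $p$ consecutive edges form a span.
Summing the $n$ equations gives $p \, x(Z) = n$, so $n = mp + \varrho$ with $0 < \varrho < p$.

Select $2m+1$ edges whose positions on the circuit have the consecutive differences
\begin{align*}
1,\; p-1,\; 1,\; p-1,\; \dotsc,\; 1,\; p-1,\; \varrho.
\end{align*}
Each difference is at most $p-1$, and any three cyclically consecutive ones sum to at least $p+1$.
Hence any two consecutive selected edges lie in a span of $p$ edges that contains no other selected edge.
Contracting the unselected positive edges yields an $R_{2m+1}$ strong minor with $2m+1 \geq 5$.
This contradiction proves the claim.

By the claim, $w = r x' + (k-r) x''$ for some $x',x'' \in \mathsf Q$ with $x'(Z) = m+1$ and $x''(Z) = m$.
The vector $u = r x'$ satisfies $0 \leq u \leq w$ and $u(Z) = (m+1)r$ and, for each span $A$,
\begin{align*}
u(A) \leq r \text{ and } (w-u)(A) \leq k-r & \quad \text{if } w(A) < k, \\
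u(A) \geq r \text{ and } (w-u)(A) \geq k-r & \quad \text{if } w(A) \geq k.
\end{align*}
As $u(Z)$ is a fixed integer, each of these constraints bounds a difference of two partial sums of $u$ along $Z$ by an integer.
Rounding all partial sums down preserves such bounds, so we may take $u$ integral.

Apply cyclic rounding to $u$ with $h = r$ and to $w-u$ with $h = k-r$.
The resulting $k$ clusterings cut each positive edge $e$ at most $w_e$ times.
Since $L \geq 2k$, each negative edge $f$ has a span of length at least $k$.
If its other span $A$ also has $w(A) \geq k$, then $f$ is cut $k$ times.
Otherwise it is cut $u(A) + (w-u)(A) = d_f$ times.
\end{proof}

\paragraph{Theorem \ref{thm:structure}}

\begin{proof}
A \emph{fan} at a vertex $v$ is a sequence of $r \geq 3$ disjoint positively connected sets $L_1, \dotsc, L_r \subseteq V - v$ such that each has a positive edge to $v$, consecutive sets are joined by a negative edge, and $L_1, L_r$ are joined by edges of both signs.
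A fan yields $S_r$, and for $r \geq 4$ merging $L_1$ with $L_r$ yields $S_{r-1}$.
Hence $G$ has no fan.

Suppose $G$ is not flow-orientable.
By Theorem~\ref{thm:orientable} it has an $R_4$ or an $R_3$ strong minor.

\medskip
\noindent\textbf{Case 1: $G$ has an $R_4$ strong minor.}
Given a positive circuit $Z$, an \emph{ear} is a positive or negative path that has two distinct ends on $Z$, its \emph{feet}, and no other vertex or edge in $Z$.
Two ears \emph{cross} if their four feet are distinct and alternate along $Z$.
Since all degrees in $R_4$ are three, there is a positive circuit $Z$ with two disjoint crossing negative ears.
Fix this circuit.

For $t \in Z$, let $W_t$ consist of $t$ and the components of $G^+ - t$ that do not meet $Z$.
These sets are positively connected and pairwise disjoint.
A negative edge between $W_s$ and $W_t$, where $s \neq t$, is a \emph{chord} with feet $s,t$.
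It lies on a negative ear inside $W_s \cup W_t$, and crossing is defined for chords through these ears.
Any ear that crosses this chord avoids $W_s \cup W_t$, since each of its vertices reaches one of its own feet by a positive path that avoids $s$ and $t$.

\emph{(a) Let $F,F'$ be disjoint crossing negative ears.
Then the negative edge of $F$ is a chord with the same feet as $F$, and no positive ear crosses $F$.}

Let $a,c$ be the feet of $F$ and let $X_a,X_c$ be its positive portions.
Let $b,d$ be the feet of $F'$.
Let $X_b$ be the component of $Z - \{a,c\}$ that contains $b$, together with the positive portion of $F'$ at $b$, and define $X_d$ likewise.
These four sets are the branch sets of an $R_4$.
As $G$ has no flow-diamond, no positive path joins two opposite sets while avoiding the other two.

Suppose $X_a \not\subseteq W_a$.
Take a shortest path in $G^+ - a$ from $X_a - a$ to $X_b \cup X_c \cup X_d$.
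It cannot end in $X_c$, so say it ends in $X_b$.
Add its inner vertices to $X_a$ and move $a$ from $X_a$ to $X_d$.
The new sets still form an $R_4$, and an edge of $Z$ at $a$ now joins $X_d$ to $X_b$.
This is a flow-diamond.
Hence $X_a \subseteq W_a$, and likewise $X_c \subseteq W_c$.
A positive ear that crosses $F$ would now avoid $X_a \cup X_c$ and join $X_b$ to $X_d$.
This proves (a).

Consider the graph on the chords in which crossing chords are adjacent.
By (a) it has a component $\X$ with at least two chords.
Let $T$ be the set of their feet, so $|T| \geq 4$.
The set $T$ divides $Z$ into \emph{segments}, the paths between consecutive vertices of $T$.
We also view $Z$ as a closed curve.

\emph{(b) If two points divide $Z$ into two open arcs that both meet $T$, then some chord in $\X$ has a foot in each arc.}

Otherwise every chord in $\X$ with a foot in the first arc has both feet in its closure.
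Every chord that crosses it then has a foot in the first arc as well.
Since $\X$ is connected, $T$ misses the second arc, a contradiction.

\emph{(c) Let $P$ be a positive or negative path between two vertices of $T$, with no inner vertex in $T$ and no edge in $\X$. Then its ends are consecutive in $T$.}

Suppose an ear does not have both feet in one segment.
By (b) it crosses a chord in $\X$, which in turn crosses another chord.
By (a) the ear is negative and its negative edge is a chord with the same feet, which therefore belongs to $\X$.
Hence $P$ is a concatenation of ears and edges of $Z$, each with both ends in one segment.
A vertex of $Z - T$ lies in only one segment, so all these segments coincide.
This proves (c).

By (c) and $|T| \geq 4$, the neighbors in $G^+$ of a component of $G^+ - T$ are either a single vertex $t \in T$ or two consecutive vertices $l,r \in T$.
In the first case the component lies in $W_t$.
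Let the \emph{bead} $I_{lr}$ be the union of the components with neighbors $l,r$.
It meets $Z$ in the interior of the segment between $l$ and $r$.
The beads and the sets $W_t$ with $t \in T$ partition $V$.

\emph{(d) A negative edge $yz$ with $y \in I_{lr}$ has $z \in I_{lr} \cup W_l \cup W_r$.}

Otherwise $z$ reaches some $t \in T \setminus \{l,r\}$ by a positive path through $W_t$ or through another bead.
As $|T| \geq 4$, we may assume that $t$ and $l$ are not consecutive.
Joining $y$ to $l$ through $I_{lr}$ gives a negative path from $l$ to $t$.
It contradicts (c), since no chord in $\X$ has an end in a bead.

Now let $t \in T$ and let $K$ be a component of $G[W_t - t]$, taken with edges of both signs.
An edge from $K$ that leaves $W_t$ is negative.
By (d) it ends in $W_s$ or in a bead $I_{ts}$ for some $s \in T - t$.
In either case we say that it \emph{leads to} $s$.

\emph{(e) All edges from $K$ that leave $W_t$ lead to the same vertex.}

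Suppose two of them lead to $s \neq s'$.
Delete an edge $e$ between $s$ and $s'$ from the path $Z - t$.
Extend each of the two remaining paths by the sets $W_q$ of its vertices $q \in T$, and by the bead at $t$ on its side.
We obtain disjoint positively connected sets $L,L'$, each with a positive edge to $t$ and a negative edge to $K$.
They are joined by $e$.
They are also joined by a chord, by (b) applied to $t$ and the midpoint of $e$.
Since $K$ is connected, there is a nonempty sequence of distinct components of $G^+[K]$ that links $L$ to $L'$ by negative edges.
Each of these components has a positive edge to $t$.
This is a fan at $t$, which proves (e).

Label each bead $I_{lr}$ by $\{l,r\}$.
Label each set $K$ as above by $\{t,s\}$ if its edges lead to $s$, and by $\{t\}$ if no edge from $K$ leaves $W_t$.
By (d) and (e), two labeled sets that are joined by an edge have the same label, and the neighbors in $T$ of each set lie in its label.
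So every component of $G - T$ has at most two neighbors.
As $G$ is prime, $V = T$.
By (c) all positive edges join consecutive vertices, and thus $G^+ = Z$.

\medskip
\noindent\textbf{Case 2: $G$ has an $R_3$ but no $R_4$ strong minor.}
As $G^+$ is connected, we may assume that the branch sets $U_1,U_2,U_3$ partition $V$.
We claim that each $U_i$ has a vertex $v_i$ such that no component of $G[U_i] - v_i$ has neighbors in both other branch sets.
Given the claim, every component of $G - \{v_1,v_2,v_3\}$ has at most two neighbors.
Since $G$ is prime, it follows that $G = R_3$, whose positive subgraph is a circuit.

To prove the claim for $U = U_1$, contract $U_2$ and $U_3$ to vertices $x$ and $y$.
Let $X,Y \subseteq U$ be their sets of neighbors in $U$, and let $H = G^+[U]$.
We use the following \emph{rerouting}.
Suppose two internally disjoint paths start at $x$ and continue in $H$, and their first edges have equal sign.
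Take an edge of the other sign from $x$ to $U$, and continue in the connected graph $H$ until one of the paths is first met.
Using this as the new beginning of that path makes the signs of the first edges differ.
The same can be done at $y$.

Suppose $H$ has two disjoint $X$--$Y$ paths.
Extend them to $x$ and $y$ and reroute at both ends.
The interiors of the two paths are joined by a path in $H$.
If one of the two paths is positive, then its interior is the center of an $S_3$ whose other branch sets are $x$, $y$ and the other interior.
Otherwise $x$, $y$ and the two interiors yield an $R_4$.
Both are excluded.

By Menger's theorem, some vertex $v$ meets all $X$--$Y$ paths of $H$.
Choose $v$ at minimum distance from $X$ in $H$.
Add $x$ and its edges into $U$ to $H$.
In this graph no vertex separates $x$ from $v$, by the choice of $v$, and no edge at $x$ is a bridge.
So there is a circuit through $x$ and $v$.
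After rerouting we have internally disjoint $x$--$v$ paths $P^+$ and $P^-$, where $P^+$ is positive and only the first edge of $P^-$ is negative.

Suppose a component of $G[U] - v$ meets both $X$ and $Y$.
Take a shortest sequence $K_1, \dotsc, K_m$ of components of $H - v$ such that $K_1$ meets $X$, $K_m$ meets $Y$ and consecutive components are joined by negative edges.
No component of $H - v$ meets both $X$ and $Y$, so $m \geq 2$.
Within the sequence, only $K_1$ meets $X$ and only $K_m$ meets $Y$.
In particular, $K_2, \dotsc, K_m$ avoid $P^+ \cup P^-$.
We may assume that $K_1$ meets $P^+ \cup P^-$, since otherwise one of the two paths can be replaced by a path through $K_1$.
Take a negative edge between $K_1$ and $K_2$, and let $P$ be a shortest path in $K_1$ from its end to $P^+ \cup P^-$.

Define sets $L_1, \dotsc, L_r$ as follows.
If $y$ has a positive edge to $K_m$, take $K_m, \dotsc, K_2$ and add $y$ to the first set.
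Otherwise take a positive $y$--$v$ path through $H$, with $v$ removed, followed by $K_m, \dotsc, K_2$.
Any inner vertices of this path lie in a component of $H - v$ that meets $Y$ and differs from $K_m$.
In both cases the sets are positively connected, and they are disjoint from each other and from $P \cup P^+ \cup P^-$.
Each has a positive edge to $v$, consecutive ones are joined by negative edges, $y \in L_1$, and $L_r$ has a negative edge to $P$.
Write $J^+$ and $J^-$ for the interiors of $P^+$ and $P^-$.
\begin{itemize}
\item If $P$ ends in $J^-$, then $L_1, \dotsc, L_r,\ P \cup J^-,\ P^+ - v$ is a fan at $v$.
\item If $P$ ends in $J^+$ and $r \geq 2$, then $L_1, \dotsc, L_r,\ P \cup (P^+ - v)$ is a fan at $v$.
\item If $P$ ends in $J^+$ and $r = 1$, then $\{x\},\ P \cup J^+,\ P^- - x,\ L_1$ are, in cyclic order, the branch sets of an $R_4$.
\end{itemize}
Each case is a contradiction, so the claim holds with $v_1 = v$.
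\end{proof}

\paragraph{Theorem \ref{thm:main}}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Lemmas~\ref{lem:minors} and~\ref{lem:obstructions}.
If $G$ satisfies (iii), then so do its pieces.
By Theorem~\ref{thm:structure}, each piece is flow-orientable or has a circuit as its positive subgraph.
It is thus packable by Lemma~\ref{lem:potential} or Theorem~\ref{thm:circuit}.
Lemma~\ref{lem:separation} gives (i).
\end{proof}

\paragraph{Corollary \ref{cor:recognition}}

\begin{proof}
A negative $u$--$v$ path through a given negative edge $st$ amounts to two disjoint positive paths between $\{u,v\}$ and $\{s,t\}$.
So the pieces can be computed in polynomial time.
By the preceding results, a piece is packable if and only if it is flow-orientable, or its positive subgraph is a circuit and it has no odd $R_n$ strong minor with $n \geq 5$.

By the proof of Theorem~\ref{thm:orientable}, an orientation of a piece is coherent if and only if no arc is aligned with the reverse of another.
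Alignment is a two disjoint paths problem, which is solvable in polynomial time \citep{Shiloach1980}.
The resulting pairwise conditions form an instance of 2-SAT.

On a positive circuit, an $R_n$ strong minor is a choice of positive edges $e_1, \dotsc, e_n$ in cyclic order such that, for each $i \in \Z_n$, some span contains $e_i,e_{i+1}$ but neither $e_{i-1}$ nor $e_{i+2}$.
Such a choice can be found by dynamic programming over the first three edges, the last three edges and the number of edges chosen.
\end{proof}

\paragraph{Corollary \ref{cor:optimization}}

\begin{proof}
We seek a cover of minimum cost, for nonnegative edge costs.
A flow-orientable graph is flow-partitionable, so linear programming applies.
If $G^+$ is a circuit, then an optimal cover is $E^-$ or contains a positive edge, whose deletion leaves a flow-orientable graph.
By Theorem~\ref{thm:structure} this solves the prime case.
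Parallel edges of equal sign are merged by adding their costs, and edges in no flow are deleted.
Parts that share at most one vertex are solved independently.

Now consider a separation at $u,v$ in which $G_2$ has at most as many vertices as $G_1$.
Let $\tau^0$ be the minimum cost of a cover of $G_2$.
Let $\tau^+$ and $\tau^-$ be the minimum costs of covers of $G_2$ that also meet all its negative, respectively all its positive, $u$--$v$ paths.
We compute them in $G_2^*$ by making the new positive, respectively negative, edge prohibitively expensive and the other new edge free.
If the required new edge is absent, the value is not needed and we set it to $\tau^0$.
A cover cannot miss $u$--$v$ paths of both kinds, so $\min\{\tau^+,\tau^-\} = \tau^0$.

A cover of $G_1$ extends to $G$ at cost $\tau^+$ if it misses a positive $u$--$v$ path of $G_1$, at cost $\tau^-$ if it misses a negative one, and at cost $\tau^0$ otherwise.
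In $G_1^*$, give the new negative edge cost $\tau^+ - \tau^0$ and the new positive edge cost $\tau^- - \tau^0$, where present.
Then extending the cover to $G_1^*$ costs exactly $\tau^0$ less than extending it to $G$.
So three instances on $G_2^*$ and one on $G_1^*$ suffice.
With $a_i = |V(G_i)| - 2$ we have $a_1^2 + 3a_2^2 \leq (a_1+a_2)^2 = (|V|-2)^2$, so the recursion has polynomial size.
\end{proof}

\paragraph{Theorem \ref{thm:hardness}}

\begin{proof}
Take a CNF formula with $m \geq 3$ nonempty clauses.
We first build an unsigned graph $\Gamma$.
It has a vertex $h_i$ for each $i \in \Z_m$ and, for each literal of clause $i$, a separate path from $h_i$ to $h_{i+1}$, called a \emph{route}.
For every two routes with complementary literals, reserve new inner vertices $v$ on one and $v'$ on the other.
Then add two \emph{guards} $z,z'$, each adjacent to exactly $v$ and $v'$.
Call the vertices $h_i$ and the reserved vertices \emph{marked}.
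Subdivide the routes so that marked vertices are at least seven edges apart along them, the routes of the first clause have odd length, and all other routes have even length.
Let $\mathcal S$ be the clutter of the edge sets $\delta(u)$ incident with the vertices $u$ of $\Gamma$.

\emph{There is a signed graph with $\F / E^- = \mathcal S$.}
Its positive edges are the edges of $\Gamma$, rearranged as follows.
Arrange each $\delta(h_i)$ as a path.
For each reserved pair $v,v'$, arrange each of $\delta(v)$ and $\delta(v')$ as a path of four edges with the guard edges in the middle, and identify the midpoints of the two paths.
So far we have disjoint trees.
For each stretch $e_0, \dotsc, e_\ell$ of a route between consecutive marked vertices, join an end of $e_0$ to an end of $e_\ell$ by a new path $e_1, \dotsc, e_{\ell-1}$.
This \emph{link} has at least five edges.
Now every $\delta(u)$ is a positive path, and we join its ends by a negative edge.

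Let $P$ be another positive path between the ends of $\delta(u)$.
Then $P \cup \delta(u)$ contains a circuit and hence a whole link.
The set $\delta(u)$ contains at most two edges of this link, and they are consecutive.
So $P$ contains two consecutive edges of the link, which form a member of $\mathcal S$.
Thus $\F / E^- = \mathcal S$.

\emph{If the formula is satisfiable, then $\mathcal S$ is not ideal.}
Choose the route of one true literal in each clause.
These routes form an odd circuit $C$, and $\Gamma - V(C)$ has no isolated vertex.
Let $x$ be $1/2$ on $C$, $0$ on the other edges that meet $V(C)$, and $1$ elsewhere.
This is a fractional cover of $\mathcal S$ with total value $|C|/2$ on the edges that meet $V(C)$.
Every integer cover contains at least $(|C|+1)/2$ of these edges.

\emph{If the formula is unsatisfiable, then the blocker of $\mathcal S$ is Mengerian.}
Every odd circuit $C$ of $\Gamma$ now contains a reserved pair $v,v'$.
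Otherwise it would contain no guard and would consist of one route per clause, with no two of them complementary.
Since $C$ is not the circuit $v,z,v',z'$, some guard lies outside $C$ and has all its neighbors on $C$.

Let $w$ be a nonnegative integer vector with $w(\delta(u)) \geq k$ for all $u$.
We may assume $w_e \leq k$ for all $e$.
Replace each edge $e$ by $w_e$ copies.
We must color the copies with $k$ colors so that every vertex sees all colors.
The \emph{defect} of a coloring is the number of pairs of a vertex and a color that it does not see.
We use downward induction on the sum of $w$, the case $w \equiv k$ being trivial.
Otherwise, increase some $w_e < k$ by one, apply induction and remove the extra copy.
This gives a coloring of defect at most two.

Take a coloring of minimum defect, and suppose a vertex $u$ misses a color $i$.
Then $u$ sees some color $j$ twice.
Let $C$ be the component of $u$ in the subgraph formed by the colors $i$ and $j$.
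A connected graph other than an odd circuit has a 2-coloring of its edges in which every vertex of degree at least two sees both colors \citep[Lemma 6.1.1]{Bondy1976}.
By minimality of the defect, $C$ is therefore an odd circuit.
The guard found above then misses both $i$ and $j$.
So the defect is at least three, a contradiction.

As in Section~\ref{sec:packable}, a clutter with a Mengerian blocker is ideal.
Hence each of the two properties holds if and only if the formula is unsatisfiable.
\end{proof}

\end{document}
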